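\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Bin}{Bin}

\title{Almost Independent Linear Statistics with Random Coefficients and Sharp Stability of a Characterization of the Geometric Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klebanov characterized the geometric distribution by the independence of two linear forms in i.i.d.\ non-negative integer-valued variables, with random coefficients depending on a parameter $p\in(0,1)$. We find the exact order of stability of this characterization. If the joint characteristic function of the forms is uniformly within $\delta$ of the product of the marginal ones, then the underlying distribution is within Kolmogorov distance $1000\sqrt{\delta/(p(1-p))}$ of a geometric one. No moments are assumed. The exponent $1/2$ is optimal for every $p$, and the constant has the optimal order in $p$. In total variation there is no uniform stability. A linear estimate does hold in that metric if the median is bounded and dependence is also measured in total variation.
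\end{abstract}

\section{Introduction}

Independence of linear forms is a classical source of characterizations of probability distributions (see \cite{KLR}). Constant coefficients lead to the Gaussian law. Random coefficients lead to other laws as well, such as the hyperbolic secant \cite{K1} and the exponential \cite{KV}. Klebanov \cite{K2} carried the exponential characterization over to integer-valued variables by replacing multiplication with binomial thinning. His two forms are independent if and only if the underlying distribution is geometric.

That theorem gives no information when the forms are only almost independent. For Bernstein's characterization of the Gaussian law the corresponding stability problem has a long history; see \cite{MK}, where the earlier work of Klebanov and Yanushkyavichyus is also described. Following these authors, we measure dependence by the uniform distance between characteristic functions. We know of no earlier stability estimate for the characterizations in \cite{K2} and \cite{KV}.

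Here we replace the theorem of \cite{K2} by an inequality in the Kolmogorov metric, valid for every distribution on the non-negative integers (Theorem \ref{th1}), and we show that its order cannot be improved (Theorem \ref{th2}). We then prove that uniform stability fails in total variation (Theorem \ref{th3}), as is known to happen for Cram\'er's theorem \cite{BCG}. For distributions with bounded median, however, the total variation distance to the geometric family is comparable to the total variation measure of dependence (Theorem \ref{th4}). A stability estimate for the theorem of \cite{KV} is obtained as a corollary.

\section{Main results}

We first recall the forms of \cite{K2}. Fix $p\in(0,1)$ and write $q=1-p$. Let $X,Y$ be independent identically distributed (i.i.d.) variables with values in $\{0,1,2,\dots\}$ and probability generating function $\cP$. Let $\varepsilon$ be a Bernoulli variable with parameter $p$, and let $\varepsilon_1,\varepsilon_2,\dots$ be Bernoulli variables with parameter $q$. All these variables are independent. Put
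\begin{equation}\label{forms}
L_1=\sum_{j=1}^{X}\varepsilon_j+\varepsilon Y,\qquad
L_2=\sum_{j=1}^{X}(1-\varepsilon_j)+(1-\varepsilon)Y .
\end{equation}
Conditioning on $X,Y,\varepsilon$ gives the joint generating function
\begin{equation}\label{J}
J(u,v)=\E\,u^{L_1}v^{L_2}=\cP(qu+pv)\bigl(p\cP(u)+q\cP(v)\bigr).
\end{equation}
For $m\ge0$ let $Z_m$ be a geometric variable with mean $m$; in particular $Z_0=0$. Its generating function is
\[
G(z)=\frac1{1+m(1-z)}=\sum_{n\ge0}g_nz^n,\qquad g_n=\frac{m^n}{(1+m)^{n+1}} .
\]
Since $1/G$ is affine,
\begin{equation}\label{GG}
G(qu+pv)\bigl(pG(u)+qG(v)\bigr)=G(u)G(v).
\end{equation}
Thus the forms are independent for geometric $X$. The converse is the main result of \cite{K2}.

For a power series $f$ in one or two variables, $\|f\|$ denotes the sum of the moduli of its coefficients. This norm is submultiplicative. Put $H(u,v)=J(u,1)J(1,v)$. We use two measures of dependence of the forms:
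\[
\delta=\sup_{|u|=|v|=1}|J(u,v)-H(u,v)|,\qquad \Delta=\tfrac12\|J-H\| .
\]
They are the uniform distance between characteristic functions and the total variation distance, each taken between the joint law and the product of its marginals. Clearly $\delta\le2\Delta$. The distances from $X$ to the geometric family are
\[
\rho=\inf_{m\ge0}\,\sup_x|\p(X\le x)-\p(Z_m\le x)|,\qquad
d=\inf_{m\ge0}\tfrac12\|\cP-G\| .
\]

\begin{thm}\label{th1}
For every $p\in(0,1)$ and every non-negative integer-valued $X$ there is $m\ge0$ such that
\begin{equation}\label{main}
\sup_x|\p(X\le x)-\p(Z_m\le x)|\le 1000\sqrt{\frac{\delta}{p(1-p)}} .
\end{equation}
\end{thm}

The case $\delta=0$ is the theorem of \cite{K2}. As in \cite{KV}, we reduce the problem to an equation in one variable. The equation of \cite{KV} corresponds to the choice $t=1$ in \eqref{D} below. We take $t$ inside the unit disc instead, at a point adapted to the scale of $X$. The equation then yields a contraction estimate that does not depend on the distribution.

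\begin{proof}
Interchanging $p$ and $q$ interchanges $u$ and $v$ in \eqref{J}, so we may assume $p\le1/2$. Put $\eta=\sqrt{\delta/(pq)}$. Throughout, $z$ lies in the closed unit disc.

\smallskip
\emph{Step 1. An equation for the relative error.}
If $\cP(0)\ge9/10$, let $t=0$. Otherwise define $t\in(0,1)$ by $\cP(t)=9/10$. Put
\[
\tau=\cP(t)\ge\frac9{10},\qquad b=\frac{(1-t)\cP'(t)}{\tau},\qquad y=y(z)=\frac{t-z}{1-t}.
\]
Convexity gives $(1-t)\cP'(t)\le1-\tau$, so $0\le b\le1/9$. Also $\re y\ge-1$ on the disc, and $|y|\ge1$ on the unit circle. Define $r$ by
\begin{equation}\label{r}
1+r(z)=(1+by)\cP(z)/\tau .
\end{equation}
Then $r(t)=r'(t)=0$, so $r/y^2$ is continuous on the closed disc. Write
\[
r_q(z)=r(qz+pt),\quad r_p(z)=r(pz+qt),\quad A=\frac{p}{1+qby},\quad B=\frac{q}{1+pby}.
\]
The Taylor coefficients of $A$ and $B$ in $z$ are non-negative. Hence
\begin{equation}\label{AB}
\begin{aligned}
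|A|&\le\|A\|=\frac p{1-qb}\le\min(1,9p/8),\\
|B|&\le\|B\|=\frac q{1-pb}\le\min(1,9q/8).
\end{aligned}
\end{equation}
Consider the function
\begin{equation}\label{D}
D(z)=J(z,t)J(t,z)-J(z,z)J(t,t).
\end{equation}
The same expression with $H$ in place of $J$ vanishes. On the closed bidisc we have $|J|,|H|\le1$, and $|J-H|\le\delta$ by the maximum principle. Moreover, none of the four substitutions in \eqref{D} increases the norm $\|\cdot\|$. Therefore
\begin{equation}\label{Dbound}
|D(z)|\le4\delta,\qquad \|D\|\le8\Delta .
\end{equation}
Since $y(qz+pt)=qy$ and $y(pz+qt)=py$, formulas \eqref{J} and \eqref{r} give
\[
J(z,t)=\frac{\tau^2(1+r_q)(1+Ar)}{1+by},\qquad
J(t,z)=\frac{\tau^2(1+r_p)(1+Br)}{1+by}.
\]
Together with $J(z,z)=\cP(z)^2$, this yields
\begin{equation}\label{eq}
(1+r_q)(1+r_p)(1+Ar)(1+Br)-(1+r)^2=R,
\end{equation}
where $R=\tau^{-4}(1+by)^2D$. In particular $D$ vanishes at least to second order at $t$. The maximum principle for $D/y^2$ and \eqref{Dbound} show that $|D|\le4\delta\min(1,|y|^2)$. As $(1+|y|/9)\min(1,|y|)\le\frac{10}9|y|$, we get
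\begin{equation}\label{R}
|R|\le4(10/9)^6\,\delta|y|^2 .
\end{equation}

\smallskip
\emph{Step 2. A pointwise inequality.}
We show that at every point where $|r|\le1/10$,
\begin{equation}\label{point}
(1-pq)|r|\le|r_q|+|r_p|+|r_qr_p|+9.3\,\delta|y|^2 .
\end{equation}
At such a point $|1+Ar|$ and $|1+Br|$ are at least $9/10$. Put
\[
F=\frac{(1+r)^2}{(1+Ar)(1+Br)}-1 .
\]
By \eqref{eq}, \eqref{R} and $4(10/9)^8<9.3$, the right-hand side of \eqref{point} is at least $|F|$. It remains to bound $|F|$ from below.

Let $V=1-B$. Then $1/V=1+q/(p(1+by))$ has real part at least $1$, so $\re V\ge|V|^2$. By \eqref{AB},
\[
\re V\ge1-\frac{q}{1-pb}=\frac{p(1-b)}{1-pb}\ge\frac{8p}9 .
\]
Squaring the identity $1+r=(1+Br)+Vr$, we find
\[
F=\frac{r}{1+Ar}\Bigl(1+V+\frac{V^2r}{1+Br}-A\Bigr).
\]
Since $|r/(1+Br)|\le1/9$, the real part of the bracket is at least
\[
1+\tfrac89\re V-|A|\ge1+\tfrac{64}{81}p-\tfrac98p\ge1-0.34p .
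\]
Also $|1+Ar|\le1+0.12p$. Hence $|F|\ge(1-p/2)|r|\ge(1-pq)|r|$, which proves \eqref{point}.

\smallskip
\emph{Step 3. Contraction.}
We claim that
\begin{equation}\label{key}
|r(z)|\le10\,\eta^2|y|^2\qquad\text{whenever }\ \eta|y|\le1/10 .
\end{equation}
For $T\ge0$ let $M(T)$ be the maximum of $|r/y^2|$ on the convex compact set $K_T=\{z:|z|\le1,\ |y|\le T\}$. For $T<T'$ the homothety with centre $t$ and ratio $T/T'$ maps $K_{T'}$ into $K_T$. So uniform continuity of $r/y^2$ implies that $M$ is continuous.

Suppose $T>0$ and $T^2M(T)\le1/10$. Then \eqref{point} holds on $K_T$. If $z\in K_T$, then $qz+pt$ and $pz+qt$ also lie in $K_T$, so $|r_q|\le q^2M|y|^2$ and $|r_p|\le p^2M|y|^2$, where $M=M(T)$. Dividing \eqref{point} by $|y|^2$ and taking the supremum gives
\[
(1-pq)M\le(1-2pq)M+p^2q^2T^2M^2+9.3\,\delta .
\]
The middle term on the right is at most $pqM/40$. Thus
\begin{equation}\label{boot}
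T^2M(T)\le1/10\quad\Longrightarrow\quad M(T)\le10\eta^2 .
\end{equation}
Now let $T>0$ and $\eta T\le1/10$. If $T^2M(T)>1/10$, there is $T_0\in(0,T)$ with $T_0^2M(T_0)=1/10$. Then \eqref{boot} gives $1/10\le10\eta^2T_0^2<1/10$, which is absurd. So \eqref{boot} applies to $T$, and \eqref{key} follows.

\smallskip
\emph{Step 4. Choice of the geometric law.}
We may assume $\eta<10^{-3}$, since otherwise \eqref{main} is trivial. Take
\[
m=\frac{b}{(1-b)(1-t)} .
\]
Since $y=(1-z)/(1-t)-1$, we have $1+by=(1-b)/G(z)$ and $1+r(1)=(1-b)/\tau$. Therefore
\begin{equation}\label{PG}
\cP(z)-G(z)=G(z)\,\frac{r(z)-r(1)}{1+r(1)} .
\end{equation}
If $\eta=0$, then $r\equiv0$ and $\cP=G$. Let $\eta>0$. By \eqref{key}, $|r(1)|\le10\eta^2\le10^{-5}$. If $t>0$, then $b=1-\frac9{10}(1+r(1))\ge1/11$. Consequently
\begin{equation}\label{scale}
t=0\qquad\text{or}\qquad \frac1{1-t}\le10m .
\end{equation}
In both cases $|y|\le1+10m|1-z|$. As $\re(1-z)\ge0$, both $|G|$ and $m|1-z||G|$ are at most $1$, so $|Gy|\le11$. For $|z|=1$ and $\eta|y|\le1/10$, relations \eqref{key} and \eqref{PG} now give
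\begin{equation}\label{circle}
|\cP(z)-G(z)|\le\frac{20\eta^2|y|^2|G|}{1-10^{-5}}\le221\,\eta^2|y| .
\end{equation}

\smallskip
\emph{Step 5. Smoothing.}
Let $U$ be uniform on $[0,1]$ and independent of $X$ and $Z_m$. Put
\[
\xi=\frac{X+U}{1+m},\qquad\zeta=\frac{Z_m+U}{1+m},\qquad\Theta=\frac1{125\,\eta}.
\]
The distribution functions of $\xi$ and $\zeta$ at $(n+1)/(1+m)$ equal those of $X$ and $Z_m$ at $n$. It is therefore enough to compare $\xi$ with $\zeta$. The density of $\zeta$ is at most $1$, and $\E\zeta\le1$. For $z=e^{i\theta/(1+m)}$ with $|\theta|\le\Theta$ we have $|y|\le1+10|\theta|\le1/(10\eta)$. So \eqref{circle} yields
\begin{equation}\label{cf}
|\E e^{i\theta\xi}-\E e^{i\theta\zeta}|\le221\,\eta^2(1+10|\theta|),\qquad|\theta|\le\Theta .
\end{equation}

We use Selberg's majorant and minorant (see \cite{V}): for every compact interval $I$ and every $\Theta>0$ there are continuous integrable functions $\Lambda_-\le\mathbf 1_I\le\Lambda_+$ such that $\int|\Lambda_\pm-\mathbf 1_I|=2\pi/\Theta$ and the transforms $\widehat\Lambda_\pm(\theta)=\int\Lambda_\pm(x)e^{-i\theta x}dx$ vanish for $|\theta|>\Theta$.

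Take $I=[0,a]$ with $0<a\le1/\eta$. Then
\[
|\widehat\Lambda_\pm(\theta)|\le\min\Bigl(\frac1\eta,\frac2{|\theta|}\Bigr)+\frac{2\pi}\Theta,\qquad
|\E\Lambda_\pm(\zeta)-\p(\zeta\le a)|\le\frac{2\pi}\Theta .
\]
Since $\E\Lambda_-(\xi)\le\p(\xi\le a)\le\E\Lambda_+(\xi)$, Fourier inversion and \eqref{cf} bound $|\p(\xi\le a)-\p(\zeta\le a)|$ by
\[
\frac{2\pi}\Theta+\frac{221\eta^2}{\pi}\int_0^\Theta(1+10\theta)\Bigl(\min\Bigl(\frac1\eta,\frac2\theta\Bigr)+\frac{2\pi}\Theta\Bigr)d\theta .
\]
The minimum is at most $\sqrt{2/(\eta\theta)}$ and at most $2/\theta$. Hence the integral does not exceed
\[
2\sqrt{2\Theta/\eta}+20\Theta+2\pi+10\pi\Theta\le1/\eta ,
\]
and the whole bound is less than $900\eta$. Finally, $\p(\zeta\le1/\eta)\ge1-\eta$ by Markov's inequality. So for $a>1/\eta$ both distribution functions lie in $[1-901\eta,1]$. This proves \eqref{main}.
\end{proof}

Next we show that \eqref{main} has the right order, even if dependence is measured by the stronger quantity $\Delta$. Three simple facts will be used. First, passing to a marginal does not increase the norm. Hence for any probability generating functions $Q_1,Q_2$,
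\begin{equation}\label{prod}
\Delta\le\tfrac32\|J(u,v)-Q_1(u)Q_2(v)\| .
\end{equation}
Second, $\p(Z_m\le1)-2\p(Z_m\le0)\le0$ for every $m$, and so
\begin{equation}\label{low}
\rho\ge\tfrac13\bigl(\p(X=1)-\p(X=0)\bigr).
\end{equation}
Third, Stirling's formula gives
\begin{equation}\label{bin}
\max_k\p(\Bin(n,p)=k)\le C(1+n)^{-1/2}.
\end{equation}
Here and in the next two proofs $C$ denotes constants depending only on $p$.

\begin{thm}\label{th2}
For every $p\in(0,1)$ there is $c_p>0$ such that, for all $\alpha\in(0,1]$,
\[
c_p\sqrt\alpha\le\sup_{X:\ \Delta\le\alpha}\rho\le1000\sqrt{\frac{2\alpha}{p(1-p)}} .
\]
Moreover, if $\rho\le K\sqrt\Delta$ for all $X$, then $K\ge(54\,p(1-p))^{-1/2}$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{th1}. For the last assertion take $X\equiv1$. Then $\|J-uv\|=4pq$, so $\Delta\le6pq$ by \eqref{prod}, while $\rho\ge1/3$ by \eqref{low}.

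For the lower bound let $m\ge80$ and $c=1/81$. Since $g_{n-1}\le2g_n$, the $n$th coefficient of $(1-z)^4G(z)$ has modulus at most $81g_n$. Hence
\[
Q_a(z)=G(z)\bigl(1-a(1-z)^4\bigr)
\]
is a probability generating function for $0\le a\le c$. Take $\cP=Q_c$. As $g_0\le c$,
\[
\p(X=1)-\p(X=0)=4cg_0-(1-c)g_0^2\ge3cg_0 .
\]
Thus $\rho\ge c/(1+m)$. It suffices to prove $\Delta\le C/m^2$, for we may then choose $m=\max(80,\sqrt{C/\alpha})$.

Write $w=qu+pv$. By \eqref{J} and \eqref{GG},
\[
J=\bigl(1-c(1-w)^4\bigr)\bigl(G(u)G(v)-cW\bigr),
\]
where
\[
W=G(w)\bigl(p(1-u)^4G(u)+q(1-v)^4G(v)\bigr).
\]
The identity $(1-z)G(z)=(1-G(z))/m$ shows that
\begin{equation}\label{diff}
\|(1-z)G(z)\|\le2/m\qquad\text{for } z=u,\ v,\ w .
\end{equation}
Binomial probabilities are unimodal, so $\|(u-v)w^n\|$ is twice the maximum in \eqref{bin}. Splitting $n$ into three nearly equal parts, we get $\|(u-v)^3w^n\|\le C(1+n)^{-3/2}$. Summation with the weights $g_n\le1/m$ gives $\|(u-v)^3G(w)\|\le C/m$. Now
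\[
1-u=(1-w)-p(u-v),\qquad 1-v=(1-w)+q(u-v).
\]
Cubing these identities and using \eqref{diff}, we see that $(1-u)^3G(w)$ and $(1-v)^3G(w)$ have norm at most $C/m$. One more use of \eqref{diff} gives $\|W\|\le C/m^2$.

The polynomial
\[
1-c(1-w)^4-\bigl(1-cq^4(1-u)^4\bigr)\bigl(1-cp^4(1-v)^4\bigr)
\]
does not depend on $m$ and vanishes for $u=1$ and for $v=1$. It is therefore divisible by $(1-u)(1-v)$. By \eqref{diff}, its product with $G(u)G(v)$ has norm at most $C/m^2$. Altogether
\[
\|J(u,v)-Q_{cq^4}(u)Q_{cp^4}(v)\|\le C/m^2,
\]
and \eqref{prod} completes the proof.
\end{proof}

We turn to total variation. In this metric almost independent forms can come from a distribution that is almost singular to every geometric law.

\begin{thm}\label{th3}
For all $p,\alpha\in(0,1)$ there is $X$ with $\Delta\le\alpha$ and $d\ge1-\alpha$.
\end{thm}

\begin{proof}
Let $\gamma=\alpha/3$. Let $\beta_0,\beta_1,\dots$ be i.i.d., equal to $1/\gamma$ with probability $\gamma$ and to $0$ otherwise. Put $Q(z)=\sum_n\beta_ng_nz^n$, and let $J_Q$ be the right-hand side of \eqref{J} with $Q$ in place of $\cP$.

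Fix $i,j\ge0$ and put $n=i+j$. Since $g_kg_{n-k}=g_ig_j$, the coefficient of $u^iv^j$ in $J_Q$ is $g_ig_j\sum_{k=0}^n\pi_k\beta_k\beta_{n-k}$, where
\[
\pi_k=p\,\p(\Bin(k,p)=j)+q\,\p(\Bin(k,q)=i).
\]
By \eqref{GG}, $\sum_{k=0}^n\pi_k=1$. The two terms of $\pi_k$ vanish for $k<j$ and for $k<i$ respectively, so \eqref{bin} gives $\max_k\pi_k\le C(1+\min(i,j))^{-1/2}$.

The variables $\beta_k\beta_{n-k}-1$ are bounded by $\gamma^{-2}$ and have mean zero unless $2k=n$. Those with indices $k$ and $l$ are independent unless $l\in\{k,n-k\}$. Hence
\[
\E\Bigl(\sum_k\pi_k\beta_k\beta_{n-k}-1\Bigr)^2\le2\gamma^{-4}\max_k\pi_k .
\]
It follows that, as $m\to\infty$,
\[
\E\|J_Q-G(u)G(v)\|\le C\gamma^{-2}\sum_{i,j}g_ig_j(1+\min(i,j))^{-1/4}\longrightarrow0 .
\]
Along some sequence $m\to\infty$ the norm tends to zero almost surely. Fix a realization of $(\beta_n)$ for which this holds and for which the set $S=\{n:\beta_n>0\}$ has asymptotic density $\gamma$. Along the sequence, $Q(1)^2=J_Q(1,1)\to1$. So for $\cP=Q/Q(1)$ we have $\Delta\to0$ by \eqref{prod}.

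Remove finitely many points from $S$ so that the remaining set $S'$ has at most $2\gamma(n+1)$ points in $\{0,\dots,n\}$ for every $n$. Each geometric law has non-increasing probabilities and is thus a mixture of uniform laws on such segments. It therefore gives $S'$ mass at most $2\gamma$. On the other hand, $\p(X\in S')\to1$ along our sequence. Hence $d\ge1-3\gamma$ eventually.
\end{proof}

The examples in the last two proofs have large scale. If the scale is bounded, stability is linear, and it holds in total variation.

\begin{thm}\label{th4}
For every $p\in(0,1)$ and $N\ge0$ there is a constant $C(p,N)$ such that
\[
\Delta/6\le d\le C(p,N)\,\Delta
\]
for all $X$ with $\p(X\le N)\ge1/2$.
\end{thm}

\begin{proof}
By \eqref{J} and \eqref{GG}, $\|J-G(u)G(v)\|\le2\|\cP-G\|$ for every $m$. So \eqref{prod} gives the left inequality.

For the right inequality we assume $p\le1/2$ and keep the notation of the proof of Theorem \ref{th1}. Constants $C$ now depend on $p$ and $N$. Since $d\le1$, we may assume that $\Delta$ is sufficiently small in terms of $p$ and $N$. Then \eqref{main} gives $(N+1)/(1+m)\ge\p(Z_m\le N)\ge1/4$. By \eqref{scale}, $1/(1-t)\le40(N+1)$. Thus $\|y\|\le C$, and \eqref{r}, \eqref{Dbound} and \eqref{key} yield
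\[
\|r\|\le C,\qquad\|R\|\le C\Delta,\qquad\sup_{|z|\le1}|r(z)|\le C\Delta .
\]
The function $r_q$ is analytic and bounded by $C\Delta$ in the larger disc $|z|<1+p(1-t)/q$. Cauchy's estimates give $\|r_q\|\le C\Delta$. In the same way $\|r_p\|\le C\Delta$. Hence the function
\[
f=(r_q+r_p+r_qr_p)(1+Ar)(1+Br)-R
\]
satisfies $\|f\|\le C\Delta$. Equation \eqref{eq} says that $r$ is a fixed point of the map
\[
\Phi(h)=\tfrac12\bigl(f+(A+B)h-(1-AB)h^2\bigr).
\]
By \eqref{AB}, $\|A+B\|\le9/8$ and $\|1-AB\|\le2$. So $\Phi$ has Lipschitz constant at most $4/5$ on the ball of radius $1/10$ about zero, both for $\|\cdot\|$ and for the supremum norm on the disc.

For small $\Delta$ we have $\|f\|\le1/25$. Then $\Phi$ maps the ball $\|h\|\le1/10$ into itself and has a fixed point $h$ there, with $\|h\|\le\frac52\|f\|$. For small $\Delta$ both $h$ and $r$ are fixed points in the ball of radius $1/10$ for the supremum norm, so they coincide. Thus $\|r\|\le C\Delta$, and \eqref{PG} gives $\|\cP-G\|\le C\Delta$.
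\end{proof}

Since the constant in Theorem \ref{th1} does not depend on the scale of $X$, the estimate passes to the forms of \cite{KV}.

\begin{cor}
Let $X,Y$ be i.i.d.\ non-negative real random variables, independent of $\varepsilon$. Suppose that the joint characteristic function of
\[
S_1=qX+\varepsilon Y\quad\text{and}\quad S_2=pX+(1-\varepsilon)Y
\]
is uniformly within $\delta$ of the product of the marginal ones. Then for some $a\ge0$ the Kolmogorov distance between $X$ and $aE$, where $E$ is standard exponential, is at most $1000\sqrt{\delta/(p(1-p))}$.
\end{cor}

\begin{proof}
Call the stated bound $\kappa$; we may assume $\kappa<1$. Apply the Phragm\'en--Lindel\"of principle in each variable. It shows that the bound $\delta$ also holds for the difference of the corresponding Laplace transforms in the product of the closed right half-planes.

Given $X$, let $X_\lambda$ be Poisson with mean $\lambda X$. The function \eqref{J} for $X_\lambda$ equals $\E e^{-\lambda(1-u)S_1-\lambda(1-v)S_2}$. By Theorem \ref{th1}, there is $m=m(\lambda)$ such that $X_\lambda/\lambda$ and $Z_m/\lambda$ are within Kolmogorov distance $\kappa$. Let $\lambda\to\infty$ along a sequence for which $m/\lambda\to a\in[0,\infty]$. Since $X_\lambda/\lambda\to X$ in distribution and $\kappa<1$, the limit $a$ is finite. Then $Z_m/\lambda\to aE$ in distribution. The Kolmogorov distance is lower semicontinuous under weak convergence, and the result follows.
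\end{proof}

\section{Conclusions}

For each $p$, the characterization of the geometric law by the forms \eqref{forms} is uniformly stable in the Kolmogorov metric, with exact exponent $1/2$. In total variation it is not uniformly stable, but it is linearly stable on classes with bounded median. The use of these forms for statistical tests was suggested in \cite{K2}. Theorems \ref{th1} and \ref{th2} describe the signal available to such a test: an alternative at Kolmogorov distance $\rho$ from the geometric family produces dependence of order at least $\rho^2$, and in the worst case no more. We have not determined the best numerical constant in \eqref{main}, the growth of $C(p,N)$, or the best exponent in the exponential case.

\end{document}
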